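# Multi-penalty regularization: how the learning rate depends on the number of penalties

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Multi-penalty regularization; Minimax rates; Nonlinear widths; Adaptive parameter choice

**Abstract.** We determine how much can be gained by tuning several quadratic penalties in kernel regression. For $k\ge2$ penalties with parameters in $[1/\Lambda,\Lambda]$, the decisive quantity is $b=k\log\log\Lambda$. On Sobolev and Besov classes we find the best rate attainable by any kernel, any penalty operators and any parameter choice rule. It moves, as an explicit power of $b$, from the rate of linear methods to the minimax rate. The bounds match up to constants for large $\Lambda$, and up to logarithmic factors for polynomial $\Lambda$. For arbitrary classes, fixed inputs and large $\Lambda$, we show that multi-penalty regularization is equivalent to selection among $e^{\Theta(b)}$ linear spaces. We also bound the possible gain for every symmetric convex class and every input distribution. The lower bounds allow non-commuting, input-dependent penalties and parameters chosen by an oracle.

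## 1. Introduction

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be noisy values of an unknown function $f_\rho$. Regularized least squares estimates $f_\rho$ in a reproducing kernel Hilbert space $\mathcal H_K$ by adding a quadratic penalty to the empirical error. With several kinds of prior information one adds several penalties,

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\sum_{j=1}^k\lambda_j\|B_jf\|_K^2\Big\},\tag{1}$$

and chooses $\lambda=(\lambda_1,\dots,\lambda_k)$ from the data. Manifold regularization [6], additive models [29] and spatially adaptive splines [22] are of this form.

Abhishake and Sivananthan [1] analyzed (1) for $k=2$ and $B_1=I$. Their experiments favor two penalties over one, but their convergence rates are those of a single penalty. Later work obtained minimax rates under source conditions [23], and these are again single-penalty rates. Another line of research compares a data-driven choice with the best member of a given family [4,8,14,20]. It does not ask how good the best family with $k$ parameters can be.

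For fixed $\lambda$, the estimator (1) is linear in the outputs. Linear estimators are suboptimal on spatially inhomogeneous classes [13] and on classes associated with neural networks [17,21], and so are Gaussian priors [2,15]. These lower bounds cease to apply once $\lambda$ depends on the outputs. Indeed, one tuned penalty for each wavelet coefficient reproduces wavelet shrinkage. To our knowledge, the optimal rate between these two extremes has not been determined.

In this paper we show that it is governed by $b=k\log\log\Lambda$, where $[1/\Lambda,\Lambda]$ is the range of the parameters. Consider functions of $d$ variables with $s>d/p$ derivatives in $L^p$, $1\le p\le2$. Our main result, Theorem 4.2, identifies the best mean squared error of (1) for $k\geq 2$ as

$$\Phi(b)=\max\Big\{m^{-\frac{2s}{2s+d}},\ m^{-\frac{2\beta}{2\beta+1}}\,b^{-\frac{2/p-1}{2\beta+1}}\Big\},\qquad\beta=\frac sd+\frac12-\frac1p.\tag{2}$$

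This holds up to constants when $\Lambda$ is large, and up to a logarithmic factor in $b$ when $\Lambda$ is a sufficiently high power of $m$. For $p=2$, the case of ellipsoids, further penalties gain nothing. For $p<2$ they gain a power of $k$, and the minimax rate requires $b$ of order $m^{d/(2s+d)}$. Two penalties can reach that rate, but only with a doubly exponential parameter range. We also treat arbitrary classes for fixed inputs (Theorem 4.1), and symmetric convex classes for arbitrary input distributions (Corollary 3.1).

Several ingredients come from earlier work. The nonlinear widths are Temlyakov's [25]. Counting sign patterns of polynomials [28] is a standard tool in learning theory [3], and the algebraic dependence on regularization parameters was exploited in [5]. Our upper bounds use Bellec's aggregation theorem [7], with an allocation of smoothing in the spirit of [9,10,22]. The new steps are the reduction of an arbitrary tuned scheme to a library of subspaces, the resulting lower bounds, and the use of a pair of penalties as a switch between many models.

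Section 2 fixes the setting, and Section 3 contains the lower bounds. In Section 4 we give a parameter choice rule that needs no data-splitting and prove the matching upper bounds. Section 5 works out two examples.

## 2. Learning from examples

Let $X$ be an infinite compact metric space with a probability measure $\rho_X$. The inputs $\mathbf x=(x_i)_{i=1}^m$ are drawn independently from $\rho_X$, and

$$y_i=f_\rho(x_i)+\xi_i,$$

where $\xi$ is a standard Gaussian vector independent of $\mathbf x$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. The sampling operator is $S_{\mathbf x}f=(f(x_i))_{i=1}^m$. We put $\|v\|_m^2=|v|^2/m$ and $\|f\|_m=\|S_{\mathbf x}f\|_m$.

The letters $c,C,C_0,\dots$ denote positive constants. They are absolute, except in statements about Besov classes, where they may depend on $s,p,d$ and the wavelet basis. Throughout, $m$ exceeds such a constant and $\Lambda\ge m$.

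**Definition 2.1.** A *$(k,\Lambda)$-scheme* is the family (1) with $\lambda\in[1/\Lambda,\Lambda]^k$, where $K$ is a Mercer kernel with $\sup_xK(x,x)\le1$ and the $B_j$ are bounded operators on $\mathcal H_K$ with $\sum_jB_j^*B_j\succeq I$. The kernel and the operators may depend measurably on $\mathbf x$, but not on $\mathbf y$. A *parameter choice rule* is any measurable map $\mathbf z\mapsto\hat\lambda\in[1/\Lambda,\Lambda]^k$.

The condition on the operators holds whenever $B_1=I$. We have $\|f\|_\infty\le\|f\|_K$. Taking the adjoint of $S_{\mathbf x}$ with respect to $\|\cdot\|_m$, we get $\|S_{\mathbf x}^*\|\le1$ and

$$f_{\mathbf z,\lambda}=W_\lambda^{-1}S_{\mathbf x}^*\mathbf y,\qquad W_\lambda=S_{\mathbf x}^*S_{\mathbf x}+\sum_j\lambda_jB_j^*B_j\succeq\Lambda^{-1}I.\tag{3}$$

The matrix $H_\lambda=S_{\mathbf x}W_\lambda^{-1}S_{\mathbf x}^*$ maps $\mathbf y$ to the fitted values. It is symmetric, and $0\preceq H_\lambda\preceq I$.

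**Definition 2.2.** For a class $\mathcal F$ of functions, let

$$R_\rho(\mathcal F;k,\Lambda)=\inf\ \sup_{f_\rho\in\mathcal F}E\|f_{\mathbf z,\hat\lambda}-f_\rho\|_\rho^2,$$

where the infimum runs over all $(k,\Lambda)$-schemes and all rules. Define $R_m$ in the same way with the norm $\|\cdot\|_m$. Define $R_{\mathbf x}$ with the norm $\|\cdot\|_m$ and with $\mathbf x$ held fixed.

Our bounds involve the three quantities

$$\underline b=k\log\Big(2+\frac{\log\Lambda}{\log m}\Big),\qquad b=k\log\log\Lambda,\qquad\bar b=k\log(m\log\Lambda).$$

We always have $b\le C\underline b\log\log m$ and $\bar b\le C\underline b\log m$. Moreover, $\underline b\asymp b$ if $\log\Lambda\ge(\log m)^2$, and all three are comparable if $\log\Lambda\ge m$.

**Definition 2.3** ([25]). The nonlinear Kolmogorov width of $\mathcal F$ is

$$d_n(\mathcal F,L)=\inf_{\mathcal U}\ \sup_{f\in\mathcal F}\ \min_{U\in\mathcal U}\operatorname{dist}(f,U),$$

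where $\mathcal U$ runs over libraries of at most $L$ linear spaces of dimension at most $n$. The usual Kolmogorov width is $d_n(\mathcal F)=d_n(\mathcal F,1)$. We put

$$\Omega(\mathcal F,u)=\inf_{n\ge0}\{d_n(\mathcal F,e^u)^2+n/m\},$$

and write $\Omega_\rho$ or $\Omega_m$ to indicate the norm.

For the smoothness classes, let $X=[0,1]^d$ with the uniform measure, $1\le p\le2$ and $s>d/p$. Then $\beta>1/2$ in (2). Let $(\psi_i)_{i\ge1}$ be a continuous orthonormal wavelet basis of regularity greater than $s$, ordered by level [11]. It satisfies

$$\sum_{i\le n}\psi_i(x)^2\le C_\psi n\qquad(x\in X,\ n\ge1).\tag{4}$$

With the blocks $I_l=\{i:2^l\le i<2^{l+1}\}$, define

$$\mathcal B_p^s=\Big\{\sum_i\theta_i\psi_i:\ \sum_{i\in I_l}|\theta_i|^p\le2^{-l\beta p}\ \text{ for all }l\ge0\Big\}.$$

This is the unit ball of the Besov space $B^s_{p,\infty}$ in an equivalent norm. By (4) it is uniformly bounded. For $n_1=\lceil2m^{1/(2\beta)}\rceil$, its elements satisfy

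$$\sum_{i>n_1}\theta_i^2\le C/m.\tag{5}$$

Let $\mathcal E$ be the event that the Gram matrix of $\psi_1,\dots,\psi_{n_1}$ for $\|\cdot\|_m$ is within $1/26$ of the identity in operator norm. By (4) and the matrix Chernoff bound [12, Theorem 1],

$$\operatorname{Prob}(\mathcal E^c)\le2n_1e^{-cm/n_1}\le1/m.\tag{6}$$

## 3. Convergence analysis

In this section we fix an arbitrary $(k,\Lambda)$-scheme and bound its error from below, for all $\lambda$ at once. The targets are random sparse sums. Given functions $\varphi_1,\dots,\varphi_N$ and $t\le N$, draw indices $i_1,\dots,i_t$ uniformly without replacement and independent uniform signs $\varepsilon_1,\dots,\varepsilon_t$, all independently of $(\mathbf x,\xi)$. Put

$$f_\rho=\sqrt{\frac N{mt}}\ \sum_{j=1}^t\varepsilon_j\varphi_{i_j}.\tag{7}$$

We begin with the empirical norm.

**Proposition 3.1.** *For $0<\delta\le1$, the family $\{H_\lambda\}$ has a $\delta$-net in operator norm with at most $(2\delta^{-1}\log\Lambda)^k$ elements.*

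**Proof.** Suppose $|\log\lambda_j-\log\lambda'_j|\le\delta$ for all $j$. Then $W_{\lambda'}\preceq e^\delta W_\lambda$, so $H_{\lambda'}\succeq e^{-\delta}H_\lambda$ and

$$H_\lambda-H_{\lambda'}\preceq(1-e^{-\delta})H_\lambda\preceq\delta I.$$

By symmetry, $\|H_\lambda-H_{\lambda'}\|\le\delta$. It remains to take a grid in $[-\log\Lambda,\log\Lambda]^k$. □

**Theorem 3.1.** *Fix $\mathbf x$, and suppose that the Gram matrix of $\varphi_1,\dots,\varphi_N$ for $\|\cdot\|_m$ is within $1/26$ of the identity. Let $C_0b\le t\le N$, with $C_0$ sufficiently large, and let $f_\rho$ be given by (7). With probability at least $1/2$, every $g$ in the closed convex hull of $\{f_{\mathbf z,\lambda}\}_\lambda$ satisfies*

$$\|g-f_\rho\|_m^2\ge\frac N{36m}.$$

**Proof.** Put $\delta=1/26$. Let $\Psi$ be the matrix with columns $m^{-1/2}S_{\mathbf x}\varphi_i$. Then $S_{\mathbf x}f_\rho=\Psi\gamma$, where $\gamma\in\mathbb R^N$ has the entries $\varepsilon_j\sqrt{N/t}$ at the positions $i_j$ and zeros elsewhere. Thus $|\gamma|^2=N$. The polar decomposition gives an isometry $Q:\mathbb R^N\to\mathbb R^m$ with $\|\Psi-Q\|\le\delta$.

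Write $\xi=Q\zeta+\xi'$, where $\zeta=Q^T\xi$ is standard Gaussian and independent of $\xi'$. We test against the vector

$$w=Q(\gamma-\zeta).$$

Since $\tilde H_\lambda=Q^TH_\lambda Q$ is symmetric,

$$\langle H_\lambda\mathbf y,w\rangle=\big(\gamma^T\tilde H_\lambda\gamma-\zeta^T\tilde H_\lambda\zeta\big)+\langle\xi',H_\lambda w\rangle+\langle H_\lambda(\Psi-Q)\gamma,w\rangle.\tag{8}$$

For fixed $\lambda$ we have $\gamma^T\tilde H_\lambda\gamma=(N/t)\varepsilon^TM\varepsilon$, where $M$ is a random $t\times t$ principal submatrix of $\tilde H_\lambda$. It has norm at most $1$. We apply the Hanson–Wright inequality [27, Theorem 6.2.1] to $\varepsilon^TM\varepsilon-\operatorname{tr}M$, and Hoeffding's inequality for sampling without replacement [18] to $\operatorname{tr}M$. This gives

$$|\gamma^T\tilde H_\lambda\gamma-\operatorname{tr}\tilde H_\lambda|\le\delta N$$

outside an event of probability $Ce^{-ct}$. By Hanson–Wright, the same holds for $\zeta$ in place of $\gamma$.

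The $\delta$-net of Proposition 3.1 has at most $e^{Cb}$ elements. Hence, for large $C_0$, with probability at least $3/4$ both estimates hold on the whole net, and also $|\zeta|^2\le2N$ and $|\langle\gamma,\zeta\rangle|\le\delta N$. On this event $|w|\le3\sqrt N$. For every $\lambda$, the first term of (8) is then at most $5\delta N$ and the last is at most $3\delta N$.

Given $(\gamma,\zeta)$, the middle term is a centered Gaussian process. Its increments have standard deviation at most $|w|\,\|H_\lambda-H_{\lambda'}\|$. Dudley's inequality [27, Theorem 8.1.3] and Proposition 3.1 yield

$$E_{\xi'}\sup_\lambda|\langle\xi',H_\lambda w\rangle|\le C|w|\Big(1+\int_0^1\sqrt{k\log(2u^{-1}\log\Lambda)}\,du\Big)\le C\sqrt{Nb}.$$

Since $N\ge C_0b$, this supremum is at most $\delta N$ with conditional probability at least $3/4$.

Thus, with probability at least $1/2$, we have $\langle H_\lambda\mathbf y,w\rangle\le9\delta N$ for all $\lambda$. This inequality passes to the closed convex hull. On the other hand,

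$$\langle S_{\mathbf x}f_\rho,w\rangle=N-\langle\gamma,\zeta\rangle+\langle(\Psi-Q)\gamma,w\rangle\ge N-4\delta N.$$

So $\langle S_{\mathbf x}(f_\rho-g),w\rangle\ge N/2$, and therefore $|S_{\mathbf x}(f_\rho-g)|\ge\sqrt N/6$. □

The norm $\|\cdot\|_\rho$ needs a different argument. A scheme may interpolate the noise and still predict well, and the maps $\mathbf y\mapsto f_{\mathbf z,\lambda}$ may have very large norms. We therefore cover the graphs of these maps. We use the following consequence of Warren's theorem ([28], [3, Theorem 8.3]): $M$ real polynomials of degree at most $D$ in $k$ variables realize at most $(CMD)^k$ patterns of the signs $\ge0$ and $<0$.

**Proposition 3.2.** *Fix $\mathbf x$. Let $V$ be a Euclidean space of dimension at most $m$, and let $J:\mathcal H_K\to V$ be linear with $|Jf|\le\sqrt m\|f\|_K$. There are at most $e^{C\bar b}$ subspaces $\Gamma\subset\mathbb R^m\times V$, each of dimension $m$, such that for every $\lambda$ one of them satisfies*

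$$\operatorname{dist}((\mathbf y,v),\Gamma)\le|Jf_{\mathbf z,\lambda}-v|+\frac{|(\mathbf y,v)|}m\qquad\text{for all }\mathbf y\in\mathbb R^m,\ v\in V.\tag{9}$$

**Proof.** Cover the parameter set by at most $(1+2\log_2\Lambda)^k$ boxes $\prod_j[\mu_j/2,\mu_j]$ with $\mu\in[1/\Lambda,\Lambda]^k$. On one box, the operator

$$D_\lambda=W_\mu^{-1/2}(W_\mu-W_\lambda)W_\mu^{-1/2}$$

is affine in $\lambda$ and satisfies $0\preceq D_\lambda\preceq I/2$. Hence

$$W_\lambda^{-1}=W_\mu^{-1/2}\Big(\sum_{i\ge0}D_\lambda^i\Big)W_\mu^{-1/2}.$$

Truncate the series after $i=q:=\lceil\log_2(2m\Lambda)\rceil$. By (3), we obtain matrices $P_\lambda:\mathbb R^m\to V$, polynomial in $\lambda$ of degree at most $q$, with

$$|Jf_{\mathbf z,\lambda}-P_\lambda\mathbf y|\le2^{-q}\Lambda|\mathbf y|\le|\mathbf y|/(2m).\tag{10}$$

The orthogonal projector onto the graph of $P_\lambda$ is $\Pi_\lambda=G(G^TG)^{-1}G^T$, where $G=\binom I{P_\lambda}$. Each entry lies in $[-1,1]$ and has the form $a(\lambda)/\det(G^TG)$. The numerator and the positive denominator have degree at most $2mq$. For all entries consider the polynomials

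$$a(\lambda)-\frac i{4m^2}\det(G^TG),\qquad i\in\mathbb Z,\ |i|\le4m^2.$$

There are at most $36m^4$ of them, so they have at most $(Cm^5q)^k$ sign patterns. If $\lambda$ and $\lambda'$ have the same pattern, the entries of $\Pi_\lambda$ and $\Pi_{\lambda'}$ differ by at most $1/(4m^2)$. Then $\|\Pi_\lambda-\Pi_{\lambda'}\|\le1/(2m)$.

Choose one graph for each pattern in each box. There are at most $e^{C\bar b}$ such graphs, and (9) follows from (10). □

The next proposition shows that a tuned scheme can only learn targets close to a library of low-dimensional spaces.

**Proposition 3.3.** *In the setting of Proposition 3.2, let $n\ge C_0\bar b$, with $C_0$ sufficiently large. Let $A:V\to\mathbb R^m$ be linear, with at most $n$ singular values greater than $16$. There is a library $\mathcal U$ of at most $e^{C\bar b}$ subspaces of $V$, each of dimension at most $2n$, with the following property. If*

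$$|\theta|\le4\sqrt m,\qquad|A\theta|\le4\sqrt m,\qquad\min_{U\in\mathcal U}\operatorname{dist}(\theta,U)\ge\sqrt n/20,$$

*then for $\mathbf y=A\theta+\xi$, with probability at least $1/2$,*

$$\inf_\lambda|Jf_{\mathbf z,\lambda}-\theta|\ge\sqrt n/256.$$

**Proof.** Put $\tau=1/64$ and $\nu=\dim V$. For each $\Gamma$ in Proposition 3.2 we construct a space $U$ such that

$$\operatorname{dist}(\theta,U)\ge3\tau\sqrt n\quad\Longrightarrow\quad\operatorname{Prob}\big\{\operatorname{dist}((\mathbf y,\theta),\Gamma)\le\tau\sqrt n/2\big\}\le e^{-n/4}.\tag{11}$$

Let the rows of $(E_1\ E_2)$ be an orthonormal basis of $\Gamma^\perp$. Then $E_2$ is a $\nu\times\nu$ matrix, $E_1E_1^T+E_2E_2^T=I$, and

$$\operatorname{dist}((\mathbf y,\theta),\Gamma)=|E_1\xi+(E_1A+E_2)\theta|.$$

Suppose first that $E_1$ has more than $n$ singular values greater than $\tau$. Translating a centered ball does not increase its centered Gaussian measure. So the probability in (11) is at most $\operatorname{Prob}\{\chi_n^2\le n/4\}\le e^{-n/4}$, and we take $U=\{0\}$.

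Otherwise there is an orthogonal projector $\Pi$ of rank at least $\nu-n$ with $\|\Pi E_1\|\le\tau$. Then $\Pi E_2E_2^T\Pi\succeq(1-\tau^2)\Pi$, so $\Pi E_2$ has at least $\nu-n$ singular values greater than $3/4$. The matrix $\Pi E_1A$ is the sum of a matrix of rank at most $n$ and a matrix of norm at most $16\tau=1/4$. Hence $M=\Pi(E_1A+E_2)$ has at most $2n$ singular values less than $1/2$. Let $U$ be the span of the corresponding right singular vectors.

If $\operatorname{dist}(\theta,U)\ge3\tau\sqrt n$, then $|M\theta|\ge3\tau\sqrt n/2$. The event in (11) then forces

$$\langle\Pi E_1\xi,M\theta/|M\theta|\rangle\le-\tau\sqrt n.$$

The left side is a centered Gaussian variable of variance at most $\tau^2$. This proves (11).

Now let $\theta$ satisfy the hypotheses, and note that $3\tau<1/20$. The union of the events in (11) has probability at most $e^{C\bar b-n/4}\le1/4$. Also $|\xi|\le2\sqrt m$ with probability at least $3/4$, and then $|(\mathbf y,\theta)|/m\le10/\sqrt m\le\sqrt n/256$. The assertion follows from (9). □

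It remains to show that sparse sums avoid every small library.

**Lemma 3.1.** *Suppose that each of $\varphi_1,\dots,\varphi_N\in L^2(\rho_X)$ is at distance at least $1$ from the span of the others. Let $t\le N/8$, and let $U$ be a subspace of dimension at most $N/8$. Then the function (7) satisfies*

$$\operatorname{Prob}\Big\{\operatorname{dist}_\rho(f_\rho,U)^2<\frac N{64m}\Big\}\le2e^{-t/32}.$$

**Proof.** Let $U'$ be any finite-dimensional subspace, with orthogonal projector $\Pi$. Let $\mathcal I$ be the set of indices with $\operatorname{dist}_\rho(\varphi_i,U')<1/2$. The basis $(\varphi_i^*)$ dual to $(\varphi_i)_{i\in\mathcal I}$ in their span satisfies $\|\varphi_i^*\|_\rho\le1$. Computing the trace of the compression of $I-\Pi$ to this span gives

$$|\mathcal I|-\dim U'\le\sum_{i\in\mathcal I}\langle(I-\Pi)\varphi_i,\varphi_i^*\rangle_\rho\le|\mathcal I|/2.$$

Thus $|\mathcal I|\le2\dim U'$.

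Put $U_j=U+\operatorname{span}(\varphi_{i_1},\dots,\varphi_{i_j})$, so that $\dim U_j\le N/4$. Call step $j$ good if $\operatorname{dist}_\rho(\varphi_{i_j},U_{j-1})\ge1/2$. By the first paragraph, each step is good with conditional probability at least $1/2$. Hence there are at least $t/4$ good steps, except with probability $e^{-t/8}$.

Fix such indices. For each good $j$, let $e_j$ be a unit vector in $U_j\ominus U_{j-1}$. These vectors are orthonormal and orthogonal to $U$, and

$$\Big\langle\sum_l\varepsilon_l\varphi_{i_l},e_j\Big\rangle_\rho=\varepsilon_j\langle\varphi_{i_j},e_j\rangle_\rho+\sum_{l>j}\varepsilon_l\langle\varphi_{i_l},e_j\rangle_\rho.$$

Reveal the signs in reverse order. Given the later signs, at least one value of $\varepsilon_j$ makes this expression at least $1/2$ in modulus. Except with probability $e^{-t/32}$, this occurs at $t/16$ or more good steps. Then $\operatorname{dist}_\rho(\sum_l\varepsilon_l\varphi_{i_l},U)^2\ge t/64$, which is the claim. □

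**Theorem 3.2.** *Let $\rho_X$ be arbitrary, and let $\varphi_1,\dots,\varphi_N$ be as in Lemma 3.1, with $N\le m$. Let $C_0\bar b\le t\le N/8$, with $C_0$ sufficiently large. Suppose that all functions (7) satisfy $\|f_\rho\|_\rho\le1$. Then, with probability at least $3/8$,*

$$\inf_\lambda\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge cN/m.$$

**Proof.** Let $V$ be the span of the $\varphi_i$, with the norm $|v|=\sqrt m\|v\|_\rho$. Let $J$ be the orthogonal projection of $L^2(\rho_X)$ onto $V$, let $A=S_{\mathbf x}|_V$, and put $n=\lfloor N/16\rfloor\ge N/32$.

Since $E\operatorname{tr}(A^TA)=N$, we have $\operatorname{tr}(A^TA)\le8N$ with probability at least $7/8$. In that case $A$ has at most $n$ singular values greater than $16$, and Proposition 3.3 supplies a library depending only on $\mathbf x$.

The target is independent of $\mathbf x$. By Lemma 3.1, its distance in $V$ from every member of the library is at least $\sqrt N/8$, except with probability $2e^{C\bar b-t/32}\le1/16$. By Markov's inequality, $|Af_\rho|\le4\sqrt m$ except with probability $1/16$.

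So the hypotheses of Proposition 3.3 hold for $\theta=f_\rho$ with probability at least $3/4$. The theorem follows, since $\sqrt m\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\ge|Jf_{\mathbf z,\lambda}-f_\rho|$. □

**Corollary 3.1.** *Let $\rho_X$ be arbitrary, and let $\mathcal F=-\mathcal F$ be a convex subset of the unit ball of $L^2(\rho_X)$. There is an absolute constant $C_*\ge1$ such that*

$$N\ge C_*\bar b,\quad d_N(\mathcal F)^2\ge C_*\bar b\,\frac Nm\quad\Longrightarrow\quad R_\rho(\mathcal F;k,\Lambda)\ge c\,\frac Nm.\tag{12}$$

*In particular,*

$$\Omega_\rho(\mathcal F,0)\le C\bar b\,\big(R_\rho(\mathcal F;k,\Lambda)+\bar b/m\big).\tag{13}$$

**Proof.** Put $t=\lceil C_0\bar b\rceil$. For large $C_*$, the hypotheses give $8t\le N\le m$ and $d_N(\mathcal F)\ge2\sqrt{Nt/m}$.

Choose $f_1,\dots,f_N\in\mathcal F$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. Replacing $f_i$ by any other element of $\mathcal F$ at most doubles the volume. So $f_i$ is at distance at least $d_N(\mathcal F)/2$ from the span of the others. With $\varphi_i=\sqrt{m/(Nt)}\,f_i$, the function (7) equals $t^{-1}\sum_j\varepsilon_jf_{i_j}$ and belongs to $\mathcal F$. Theorem 3.2 gives (12).

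For (13), write $\Omega=\Omega_\rho(\mathcal F,0)$ and take $N=\lfloor m\Omega/(2C_*\bar b)\rfloor$. Then

$$d_N(\mathcal F)^2\ge\Omega-N/m\ge\Omega/2\ge C_*\bar bN/m.$$

Either $N<C_*\bar b$ or (12) applies. In both cases $(N+1)/m\le C(R_\rho+\bar b/m)$. Since $\Omega\le2C_*\bar b(N+1)/m$, we obtain (13). □

**Remark 3.1.** For a uniformly bounded class, truncated least squares on the best fixed subspace has risk $O(\Omega_\rho(\mathcal F,0)\log m)$ [16, Theorem 11.3]. Thus, apart from logarithms and the additive term in (13), tuning $k$ parameters over a polynomial range gains at most a factor $k$ on any such symmetric convex class.

**Remark 3.2.** For $k=1$ one may replace $\bar b$ by $\log m$, whatever the value of $\Lambda$. Indeed, after renorming $\mathcal H_K$ by $\|B_1\cdot\|_K$, we have $f_{\mathbf z,\lambda}=S_{\mathbf x}^*(S_{\mathbf x}S_{\mathbf x}^*+\lambda)^{-1}\mathbf y$. Clearing the denominator shows that the graph in Proposition 3.2 is the range of a polynomial matrix of degree at most $m$. The count of sign patterns then applies without boxes or truncation.

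### 3.1. Manifold learning and related schemes

Manifold regularization [1,6] takes $B_1=I$ and builds $B_2$ from the graph Laplacian of the labeled and unlabeled inputs. Theorems 3.1 and 3.2 cover it, since we may condition on the unlabeled inputs. They apply to every rule with values in the parameter range, including the balanced-discrepancy principle of [1]. When $B_1=I$, the values $\lambda_j=0$ may also be allowed for $j\ge2$. This multiplies the covering numbers by at most $2^k$.

The proofs never use injectivity of the inclusion $\mathcal H_K\to C(X)$. They therefore also cover component-wise penalization [20] and weighted sums of $k$ kernels [19]. Finally, Theorem 3.1 covers averages of $f_{\mathbf z,\lambda}$ with data-dependent weights, such as hierarchical Bayes posterior means.

## 4. Parameter choice rule

For the upper bounds it suffices to select from a finite set $\Theta$ of parameter vectors. We round the aggregate of [7] to a member of the family. For a probability vector $\pi$ on $\Theta$, write $H_\pi=\sum_\lambda\pi_\lambda H_\lambda$.

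**Algorithm.**

1. Find a probability vector $\hat\pi$ minimizing
$$|H_\pi\mathbf y-\mathbf y|^2+2\operatorname{tr}H_\pi+\frac12\sum_{\lambda\in\Theta}\pi_\lambda|(H_\pi-H_\lambda)\mathbf y|^2.$$
2. Return $\hat\lambda\in\Theta$ minimizing $|H_\lambda\mathbf y-H_{\hat\pi}\mathbf y|$.

**Proposition 4.1.** *Fix $\mathbf x$ and put $\mu=S_{\mathbf x}f_\rho$. If the matrices $H_\lambda$ have norm at most $1$, then*

$$E_\xi\|H_{\hat\lambda}\mathbf y-\mu\|_m^2\le10\min_{\lambda\in\Theta}E_\xi\|H_\lambda\mathbf y-\mu\|_m^2+\frac{C\log(2|\Theta|)}m.$$

**Proof.** By [7, Theorem 2.1],

$$E_\xi|H_{\hat\pi}\mathbf y-\mu|^2\le\min_\lambda E_\xi|H_\lambda\mathbf y-\mu|^2+C\log(2|\Theta|).$$

Step 2 gives $|H_{\hat\lambda}\mathbf y-\mu|\le|H_\lambda\mathbf y-\mu|+2|H_{\hat\pi}\mathbf y-\mu|$ for every $\lambda$. Square and take expectations. □

Our schemes penalize coefficients in a dictionary. Let $\varphi_1,\dots,\varphi_M\in C(X)$, possibly with repetitions. Given $a_{ji}\ge0$, put $\omega_i(\lambda)=\sum_j\lambda_ja_{ji}$. Assume that these weights are positive and that

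$$\sum_i\frac{\varphi_i(x)^2}{\omega_i(1,\dots,1)}\le\frac12\qquad(x\in X).\tag{14}$$

Let $g_{\mathbf z,\lambda}=\sum_i\hat\gamma_i\varphi_i$, where $\hat\gamma$ minimizes

$$\Big\|\sum_i\gamma_iS_{\mathbf x}\varphi_i-\mathbf y\Big\|_m^2+\sum_i\omega_i(\lambda)\gamma_i^2.\tag{15}$$

**Lemma 4.1.** *(i) For every $\eta>0$ there is a $(k,\Lambda)$-scheme with $\|f_{\mathbf z,\lambda}-g_{\mathbf z,\lambda}\|_\infty\le\eta\|\mathbf y\|_m$ for all $\mathbf z$ and $\lambda$. If (14) holds with the denominators $a_{1i}$, one may take $B_1=I$.*

*(ii) For every coefficient vector $\gamma$,*

$$E_\xi\|g_{\mathbf z,\lambda}-f_\rho\|_m^2\le\Big\|\sum_i\gamma_i\varphi_i-f_\rho\Big\|_m^2+\sum_i\omega_i(\lambda)\gamma_i^2+\frac1m\sum_i\min\Big\{1,\frac{\|\varphi_i\|_m^2}{\omega_i(\lambda)}\Big\}.$$

**Proof.** (i) Choose $M$ distinct points $x'_l$ and continuous functions $\chi_i$ with $\chi_i(x'_l)=\delta_{il}$. The functions $\varphi_i+\epsilon\chi_i$ are linearly independent for all but finitely many $\epsilon$. Give their span the squared norm $\sum_i\omega_i(1,\dots,1)\gamma_i^2$, or $\sum_ia_{1i}\gamma_i^2$ in the second case. For small $\epsilon$, its kernel satisfies $K(x,x)\le1$ by (14). Define diagonal operators by $\|B_jf\|_K^2=\sum_ia_{ji}\gamma_i^2$.

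This is a $(k,\Lambda)$-scheme. The weights are bounded away from zero on the parameter set. Hence the solution of the normal equations converges to $\hat\gamma$ as $\epsilon\to0$, uniformly in $\mathbf x$, $\lambda$ and $\|\mathbf y\|_m\le1$.

(ii) The fitted values are $H\mathbf y$, where

$$H=G(G+I)^{-1},\qquad G=\sum_iv_iv_i^T,\qquad v_i=S_{\mathbf x}\varphi_i/\sqrt{m\omega_i(\lambda)}.$$

The squared bias is at most the minimum of (15) for noiseless data, which gives the first two terms. The variance is $\operatorname{tr}(H^2)/m$, and

$$\operatorname{tr}(H^2)\le\operatorname{tr}H=\sum_iv_i^T(G+I)^{-1}v_i\le\sum_i\frac{|v_i|^2}{1+|v_i|^2}.\qquad\square$$

By (i), it is enough to prove upper bounds for the estimators $g_{\mathbf z,\lambda}$. Penalties that are not needed are set to zero.

### 4.1. Convergence analysis of the parameter choice rule

Both theorems below rest on one observation. Give model number $a$ the weight $T^a$ in one penalty and $T^{-a}$ in another. With the parameters $T^{-a_0}$ and $T^{a_0}$, its total weight is $2$ if $a=a_0$ and at least $T$ otherwise. For large $T$, the pair therefore switches on exactly one model.

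**Theorem 4.1.** *Fix distinct inputs $\mathbf x$, and let $\mathcal F$ be any class with $\|f\|_m\le1$ for all $f\in\mathcal F$. Then*

$$R_{\mathbf x}(\mathcal F;k,\Lambda)+\bar b/m\ge c\,\Omega_m(\mathcal F,C\bar b).$$

*If $k\ge2$ and $\log\Lambda\ge m^2$, so that $b\le\bar b\le2b$, then also*

$$R_{\mathbf x}(\mathcal F;k,\Lambda)\le C\big(\Omega_m(\mathcal F,cb)+b/m\big).$$

**Proof.** Apply Proposition 3.3 with $V=\mathbb R^m$, $J=S_{\mathbf x}$ and $A=I$. Suppose $n\ge C_0\bar b$ and $d_{2n}(\mathcal F,e^{C\bar b})^2>n/m$. For every scheme, some $\theta\in S_{\mathbf x}\mathcal F$ is then at distance at least $\sqrt n$ from its library. Hence $R_{\mathbf x}\ge2^{-17}n/m$.

For $n=\lceil C_0\bar b+2^{18}mR_{\mathbf x}\rceil$ this conclusion is false. So for this $n$ we have $\Omega_m(\mathcal F,C\bar b)\le3n/m$, which is the lower bound.

For the upper bound we may assume $k\le m$, since the zero estimator has risk at most $1$. Put $h=\lfloor k/2\rfloor$ and $L=\lfloor(\log\Lambda)^{1/4}\rfloor$, so that $e^{cb}\le L^h\le e^b$. Take any library of spaces $U_\alpha\subset\mathbb R^m$ of dimension at most $n$, indexed by $\alpha\in\{1,\dots,L\}^h$. Extend an $\|\cdot\|_m$-orthonormal basis of each $U_\alpha$ to continuous functions bounded by $\sqrt m$. These functions form the dictionary.

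Let $T=(2m^2hL^h)^2$. In the $j$th pair of penalties, give the basis of $U_\alpha$ the weights $T^{\pm\alpha_j}$. Then (14) holds. Let $\Theta$ consist of the parameter vectors $(T^{\mp\alpha_j-1/2})_{j\le h}$. They are admissible, because $h\le m\le\sqrt{\log\Lambda}$ implies

$$(L+1)\log T\le C(\log\Lambda)^{3/4}\log\log\Lambda\le\log\Lambda.$$

For the vector indexed by $\alpha$, the basis of $U_\alpha$ has weight $2hT^{-1/2}\le1/m$. All other functions, at most $mL^h$ in number, have weight at least $T^{1/2}$. By Lemma 4.1(ii), the risk is at most $\operatorname{dist}_m(f_\rho,U_\alpha)^2+(n+2)/m$. Apply Proposition 4.1 and optimize over the library and $n$. □

We now prove the main result.

**Theorem 4.2.** *Let $1\le p\le2$, $s>d/p$, $k\ge2$ and $\Lambda\ge m^{C}$, with $C$ sufficiently large. With $\Phi$ as in (2),*

$$c\,\Phi(b)\le R_m(\mathcal B_p^s;k,\Lambda)\le C\,\Phi(\underline b),\qquad c\,\Phi(\bar b)\le R_\rho(\mathcal B_p^s;k,\Lambda)\le C\,\Phi(\underline b).$$

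*In particular, $R_m\asymp\Phi(k\log\log\Lambda)$ if $\log\Lambda\ge(\log m)^2$, and $R_\rho\asymp\Phi(k\log\log\Lambda)$ if $\log\Lambda\ge m$. The upper bounds are attained by schemes independent of $\mathbf x$, with $B_1=I$ when $k=2$.*

**Proof.** Put

$$N(t)=(m\,t^{1-2/p})^{1/(2\beta+1)},\qquad t_*=m^{d/(2s+d)}.$$

Then $N(t_*)=t_*$ and $\Phi(t)=N(\min\{t,t_*\})/m$. Multiplying $t$ by a constant changes $\Phi(t)$ by at most a constant factor.

*Lower bounds.* Take $t=\lceil C_0b\rceil$ for $R_m$ and $t=\lceil C_0\bar b\rceil$ for $R_\rho$.

Suppose $t\le N(t)/16$, and let $N=2^l$ be the largest power of two not exceeding $N(t)$. Form (7) from the wavelets in the block $I_l$. Its coefficients have $\ell_p$-norm $t^{1/p-1/2}\sqrt{N/m}\le N^{-\beta}$, so it belongs to $\mathcal B_p^s$. Theorem 3.2 gives $R_\rho\ge cN/m$. Since $2N\le n_1$, Theorem 3.1 applies on $\mathcal E$ and gives $R_m\ge cN/m$.

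If $t>N(t)/16$, then $t\ge ct_*$ and $\Phi(t)\le Ct_*/m$. Let $2^l$ be the largest power of two not exceeding $t_*$. The hypercube $\{m^{-1/2}\sum_{i\in I_l}\pm\psi_i\}$ lies in $\mathcal B_p^s$. For $\mathbf x\in\mathcal E$, neighboring vertices have Kullback divergence at most $3$, and both norms on the span are comparable to the coefficient norm. Assouad's lemma [26, Theorem 2.12] gives the lower bound $ct_*/m$ for every estimator.

*Upper bounds: cells and groups.* Let $h=\lfloor k/2\rfloor$. Let $g$ be the largest integer with

$$C_2\,16^g\log m\le\log\Lambda,\tag{16}$$

where $C_2$ is fixed below. Then $g\ge1$ and $gh\asymp\underline b$. Decrease $g$ and $h$ if necessary, so that $t=gh$ satisfies $c\min\{\underline b,t_*\}\le t\le t_*$. Let $N$ be the smallest power of two with $N\ge N(t)$. Then $t\le N\le n_1$, and it suffices to attain the risk $CN/m$.

Partition $\{1,\dots,n_1\}$ into cells $\Delta_1,\dots,\Delta_t$. Put the indices $i<N$ into $\Delta_1$, and let each block $I_l$ with $2^l\ge N$ contribute at most $2^{l+1}/t$ indices to each cell. Arrange the cells in $h$ groups of $g$ cells. Fix $r\in(1/2,\beta)$ and put

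$$w_i=1/m\quad(i<N),\qquad w_i=(i/N)^{2r}\quad(i\ge N).$$

*Smoothing levels.* For $f_\rho=\sum_i\theta_i\psi_i\in\mathcal B_p^s$, define

$$e_j=\frac{mt}N\sum_{i\in\Delta_j,\ i\ge N}w_i\theta_i^2.$$

Since $p\le2$, $r<\beta$ and $N\ge N(t)$,

$$\sum_je_j^{p/2}\le\Big(\frac{mt}N\Big)^{p/2}\sum_{i\ge N}w_i^{p/2}|\theta_i|^p\le C\big(mtN^{-2\beta-1}\big)^{p/2}\le Ct.$$

As $p\ge1$, it follows that $\sum_j\sqrt{e_j}\le Ct$.

For each group $G$, let $u_G$ be the least nonnegative integer with $2^{u_G}\ge g^{-1}\sum_{j\in G}\sqrt{e_j}$. For $j\in G$, let $u_j$ be the least integer with $u_j\ge u_G$ and $2^{u_j}\ge\sqrt{e_j}$. Then $2^{u_j}\le2^{u_G}+2\sqrt{e_j}$, so $\sum_{j\in G}2^{u_j}\le3g\,2^{u_G}$. Consequently,

$$\sum_{j\in G}(u_j-u_G)\le2g,\qquad\sum_{j=1}^t2^{u_j}\le C_1t,\qquad4^{-ru_j}e_j\le2^{u_j}.\tag{17}$$

Call a vector of $g$ nonnegative integers with sum at most $2g$ a *pattern*. Number the patterns $\alpha^{(1)},\dots,\alpha^{(P)}$, where $P=\binom{3g}g\le8^g$. By (17), each group has a pattern number $a_G$ with $u_j=u_G+\alpha_j^{(a_G)}$ for $j\in G$.

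*The scheme.* The dictionary consists of $P$ copies of each of $\psi_1,\dots,\psi_{n_1}$, with coefficients $\gamma_{i,a}$. Each group receives the two penalties

$$q_G^\pm(\gamma)=\sum_{j\in G}\ \sum_{i\in\Delta_j}\ \sum_{a=1}^PT^{\pm a}\,4^{-r\alpha_j^{(a)}}w_i\,\gamma_{i,a}^2.$$

Here $T=(2^gm)^{C_3}$, with $C_3$ so large that

$$T\,4^{-r(u+2g)}/m\ge2C_\psi Pn_1\qquad\text{whenever }1\le2^u\le C_1m.\tag{18}$$

By (4) and (18), condition (14) holds already for the sum of the penalties $q_G^+$. For $k=2$ there is one group, so we may take $B_1=I$.

Let $\Theta$ consist of the parameter vectors

$$\lambda_G^\pm=4^{-ru_G}\,T^{\mp a_G},$$

where $(u_G,a_G)_G$ runs over all choices for which $\sum_j2^{u_j}\le C_1t$. Such a choice is described by $h+t$ nonnegative integers with sum at most $C_1t$. Hence $\log|\Theta|\le Ct$.

All these parameters lie in $[T^{-P-1},T^P]$. Since $(P+1)\log T\le C16^g\log m$, they are admissible by (16) once $C_2$ is large. Neither the scheme nor $\Theta$ depends on $f_\rho$ or $\mathbf x$.

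*The risk.* Consider the element of $\Theta$ associated with $f_\rho$. For $i\in\Delta_j$ and $j\in G$, copy number $a_G$ of $\psi_i$ has weight $2\cdot4^{-ru_j}w_i$. By (18), every other copy has weight at least $Pn_1$.

Apply Lemma 4.1(ii) with $\gamma_{i,a_G}=\theta_i$ and all other coefficients zero, and average over $\mathbf x$. By (5), the first term is at most $C/m$. By (17), the second is at most

$$\frac2m\sum_{i<N}\theta_i^2+\frac{2N}{mt}\sum_j4^{-ru_j}e_j\le\frac{CN}m.$$

Since $E\|\psi_i\|_m^2=1$ and $2r>1$, the third is at most

$$\frac1m\Big(1+N+\sum_j\sum_{l:\,2^l\ge N}\frac{2^{l+1}}t\min\Big\{1,\Big(\frac{2^{u_j}N}{2^l}\Big)^{2r}\Big\}\Big)\le\frac Cm\Big(N+\frac Nt\sum_j2^{u_j}\Big)\le\frac{CN}m.$$

If $\mathbf x\in\mathcal E$, choose $\hat\lambda\in\Theta$ by the Algorithm. Since $\log|\Theta|\le CN$, Proposition 4.1 gives

$$E\big[\mathbf 1_{\mathcal E}\|g_{\mathbf z,\hat\lambda}-f_\rho\|_m^2\big]\le CN/m.$$

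On $\mathcal E$, the two norms are comparable on the span of $\psi_1,\dots,\psi_{n_1}$. This span contains $g_{\mathbf z,\hat\lambda}$ and $\sum_{i\le n_1}\theta_i\psi_i$. With (5), we obtain the same bound in $\|\cdot\|_\rho$.

If $\mathbf x\notin\mathcal E$, choose $\hat\lambda=(1,\dots,1)$. Then $\|g_{\mathbf z,\hat\lambda}\|_\infty\le\|\mathbf y\|_m$ by (14) and (15). By (6), this case contributes at most $C/m$ in either norm. □

**Remark 4.1.** The lower bounds use a single block of wavelets. Hence Theorem 4.2 also holds for the unit ball of every space between $B^s_{p,1}$ and $B^s_{p,\infty}$, including the Sobolev space $W^{s,p}$.

**Remark 4.2.** For a polynomial range one may take $g=1$. Only the zero pattern is then used, no copies are needed, and the scheme has one smoothing parameter for each cell of wavelets. Thus local smoothing is optimal among all $k$-penalty schemes, up to a factor in $k$ of order $\log\log m$ for $\|\cdot\|_m$ and $\log m$ for $\|\cdot\|_\rho$. We have not closed these two logarithmic gaps.

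**Corollary 4.1.** *Let $1\le p<2$, $s>d/p$ and $\Lambda\ge m^C$. A scheme with the two penalties $\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2$ can attain the minimax rate $m^{-2s/(2s+d)}$ on $\mathcal B_p^s$ in $\|\cdot\|_\rho^2$ if and only if $\log\log\Lambda$ is at least of order $m^{d/(2s+d)}$. No single-penalty scheme attains this rate, whatever its parameter range.*

**Proof.** For $p<2$, the bound $\Phi(t)=O(t_*/m)$ holds exactly when $t$ is at least of order $t_*$. Since $\log m=o(t_*)$, the first assertion follows from Theorem 4.2. By Remark 3.2, a single penalty has risk at least $c\,\Phi(\log m)$. □

## 5. Examples

*Functions with kinks.* Let $d=1$, and consider functions bounded by $1$ whose derivative has total variation at most $1$. This class lies between balls of $B^2_{1,1}$ and $B^2_{1,\infty}$, so $\beta=3/2$. For a polynomial parameter range, the optimal error with $k$ penalties is, up to logarithmic factors,

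$$\max\{m^{-3/4}k^{-1/4},\ m^{-4/5}\}.$$

Any fixed number of penalties leaves the exponent $3/4$ of linear methods unchanged. The minimax exponent $4/5$ is reached at about $m^{1/5}$ penalties.

*Shallow neural networks.* Let $X$ be the unit ball of $\mathbb R^d$, $d\ge2$, with the uniform measure. Let $\mathcal F$ be the closed symmetric convex hull of the functions $\frac13(w\cdot x+a)_+$ with $|w|=1$ and $|a|\le2$. Siegel and Xu [24] proved that $d_N(\mathcal F)\ge c_dN^{-3/(2d)}$. Taking $N$ of order $(m/\bar b)^{d/(d+3)}$ in (12), we obtain

$$R_\rho(\mathcal F;k,\Lambda)\ge c_d\,m^{-\frac3{d+3}}\,\bar b^{-\frac d{d+3}}\qquad\text{for }\ \bar b\le c_d\,m^{\frac d{2d+3}}.$$

The factor $m^{-3/(d+3)}$ is the known lower bound for linear estimators, while neural networks attain $m^{-(d+3)/(2d+3)}$ up to logarithms [21]. To match that rate with a polynomial parameter range, a scheme of the form (1) must tune at least $m^{d/(2d+3)}$ penalties, up to logarithmic factors, whatever its kernel, operators and parameter choice rule.
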